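# Alternating Maximization for Decentralized POMDP Backups: Tight Worst-Case Bounds for Large Policy Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Point-based solvers for decentralized POMDPs often approximate the backup step by letting the agents best-respond in turn until none can improve. With two agents, each having $n$ observations and $K$ sub-policies, this takes at most $K^n$ improving rounds, the number of candidates in an exhaustive search. We show that for $K\ge3$ it can take $(K-1)^n$ rounds. The trivial bound is thus tight within a factor of $e$ whenever $K>n$. The example has five states and unique best responses, and it can be solved optimally in $O(nK^3)$ operations. For $K\ge4$, a variant is just as slow from the initial rules of Kumar and Zilberstein's TDPI scheme. After $(K-2)^n$ rounds its solution is still worth less than $1/(K-2)+\varepsilon$ of the optimum, although $1/K$ is guaranteed without iterating. Finally, for any fixed number $N\ge2$ of agents and any fixed $n$, we prove that the worst case is $(1-o(1))K^{(N-1)n}$ rounds as $K\to\infty$. No complexity assumption is used.

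**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** DEC-POMDPs, point-based backup, best-response dynamics

## 1. INTRODUCTION

Decentralized POMDPs (DEC-POMDPs) describe teams whose members pursue a common reward while receiving different observations. Since optimal finite-horizon planning is NEXP-complete [1], point-based planners retain only $K=\mathsf{MaxTree}$ policies per agent at each step [14]. Their basic operation, the backup, assigns a retained sub-policy to each of an agent's $n$ observations.

Kumar and Zilberstein [10] showed that the backup is NP-complete, using the team decision problem [15]. They proposed an optimal method based on weighted constraint satisfaction and an approximate method, TDPI, based on work of Cogill and Lall [2]. One pass of TDPI takes polynomial time and secures $1/K$ of the optimum when rewards are nonnegative. In their experiments the pass is followed by *alternating maximization*, in which the agents best-respond in turn until convergence. The same iteration appears in other DEC-POMDP and Bayesian game solvers [5, 12, 16]. It is a one-step relative of the policy search of Nair *et al.* [11].

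The running time of this iteration is not analyzed in [10]. Such dynamics can be exponentially slow. A construction of Goles and Olivos [6] yields on the order of $2^{n/3}$ rounds for $K=2$, and exponential bounds are known for many related local search problems [7, 8, 13]. However, a bound that is exponential in $n$ alone says little about the regime explored in [10], where $n$ is 5 or 8 and the aim is to increase $K$. There one could hope for a much faster convergence than exhaustive search, because a backup is described by only $n^2K^2$ numbers.

We show that in the worst case there is essentially no such saving. Exhaustive search computes $K^n$ best responses. We construct backups on which alternating maximization needs $(K-1)^n$ rounds, with two best responses in each. At $n=5$ and $K=30$, dimensions used in [10], it visits more than 84% of each agent's 24.3 million decision rules. The slowdown persists under random initialization and under the TDPI initialization, and stopping early can forfeit all but about $1/K$ of the value.

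We then treat $N$ agents. Exhaustive search examines $K^{(N-1)n}$ candidates, and for fixed $N$ and $n$ we show that the number of rounds can be asymptotically equal to this.

## 2. THE DEC-POMDP MODEL

A DEC-POMDP has a finite state set, and an action set and an observation set for each of $N\ge2$ agents. A joint action earns a common reward and causes a random transition. A joint observation is then drawn, and each agent sees its own component.

### 2.1 The backup problem

Fix a belief point and the immediate joint action. Each agent has observations $[n]=\{1,\dots,n\}$ and sub-policies $Q=\{0,\dots,K-1\}$. Agent $j$ chooses a *decision rule* $\delta_j:[n]\to Q$. The backup maximizes

$$\Phi(\delta_1,\dots,\delta_N)=\sum_{z\in[n]^N}R_z\big(\delta_1(z_1),\dots,\delta_N(z_N)\big),\qquad R_z=\sum_s\mu(s,z)V_s. \tag{1}$$

Here $\mu(s,z)$ is the probability of next state $s$ and joint observation $z$. The table $V_s:Q^N\to\mathbb R$ gives the values of joint sub-policies in state $s$. For two agents this is Eq. 6 of [10].

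Any $m$ tables $V_s$ and nonnegative weights $\mu$, not all zero, arise up to scaling from a horizon-2 DEC-POMDP with $m+1$ states. To see this, normalize $\mu$ and give each agent the action set $Q$. An initial state has reward zero and, regardless of the actions, leads to state $s$ and observation $z$ with probability $\mu(s,z)$. The reward in state $s$ is $V_s$, and the sub-policies are the $K$ actions. We may therefore specify examples directly in the form (1).

### 2.2 Alternating maximization

In a *round*, agents $1,\dots,N$ in turn replace their rules by best responses. Each term of (1) contains one entry of each rule, so a best response is found separately for each observation. A round is *productive* if it increases $\Phi$, and the iteration stops after the first unproductive round. A joint rule is *person-by-person optimal* if no agent can improve it alone.

Let $T_N(n,K)$ be the largest possible number of productive rounds.

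**PROPOSITION 1.** $T_N(n,K)\le K^{(N-1)n}$.

PROOF. At the end of a round agent $N$ has just best-responded, so the value is determined by $(\delta_1,\dots,\delta_{N-1})$. Productive rounds end with distinct values, and hence with distinct such tuples. □

By *exhaustive search* we mean listing these tuples and computing agent $N$'s best response to each. This solves the backup optimally.

## 3. LOWER BOUND FOR TWO AGENTS

Write $x,y\in Q^n$ for the two rules, and call the pair $(x_i,y_i)$ *level* $i$. We make each level sweep back and forth through $Q$. Agent 1 initiates each step and agent 2 completes it. Every step reverses the direction of the level below, and a level must wait for that sweep to finish before it steps again.

### 3.1 The construction

Let $K\ge3$. Define $\theta(0)=-1$, $\theta(K-1)=1$, and $\theta(q)=0$ for all other $q\in Q$. Set

$$w_0=0,\qquad w_i=2Kw_{i-1}+4,\qquad a_1=3,\qquad a_i=w_i+1\quad(i\ge2).$$

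With the convention $y_{n+1}=0$, the objective is

$$F(x,y)=\sum_{i=1}^n\Big[-a_i(x_i-y_i)^2+w_i(-1)^{y_{i+1}}x_i\Big]-\sum_{i=2}^n(-1)^{x_i}\theta(y_{i-1}). \tag{2}$$

This has the form (1) with the four tables $-(p-q)^2$, $(-1)^qp$, $p$, and $-(-1)^p\theta(q)$. The table $p$ is used only at the joint observation $(n,n)$. Thus five states suffice, and all numbers have $O(n\log K)$ bits.

Given $y$, the *direction* of level $i$ is $s_i=(-1)^{y_{i+1}}$. Its *remaining distance* is

$$d_i=\begin{cases}K-1-y_i&\text{if }s_i=1,\\ y_i&\text{if }s_i=-1.\end{cases}$$

The map $y\mapsto d$ is a bijection of $Q^n$, because $d$ determines $y_n,y_{n-1},\dots,y_1$ in turn.

Level $i$ is *finished* if $d_i=0$, or equivalently if $s_i\theta(y_i)=1$. It is *enabled* if it is unfinished and either $i=1$ or level $i-1$ is finished. Adjacent levels are never both enabled, and the lowest unfinished level is always enabled.

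**LEMMA 1.**

*(a) Fix $y$. If level $i$ is enabled, then $x_i=y_i+s_i$ is strictly better than $x_i=y_i$. Every other choice $x_i\ne y_i$, at any level, is strictly worse than $x_i=y_i$.*

*(b) The unique best response of agent 2 to any $x$ is $y=x$.*

PROOF. (a) The value $y_i+s_i$ lies in $Q$ exactly when level $i$ is unfinished. Consider changing $x_i$ from $y_i$ to $y_i+h$, where $h\neq0$.

For $i=1$ the gain is $-3h^2+4s_1h$. It equals 1 for $h=s_1$ and is negative otherwise.

For $i\ge2$ we have $(-1)^{y_i}=s_{i-1}$, so the gain is

$$-(w_i+1)h^2+w_is_ih+2s_{i-1}\theta(y_{i-1})\,\mathbf 1[h\text{ odd}].$$

For $h=s_i$ this is $-1+2s_{i-1}\theta(y_{i-1})$, which is 1 if level $i-1$ is finished and negative otherwise. For $h=-s_i$ it is at most $1-2w_i<0$. For $|h|\ge2$ it is at most $2-h^2<0$.

(b) As a function of $y_i=q$, the objective is a constant plus

$$g_i(q)=-a_i(x_i-q)^2+w_{i-1}(-1)^qx_{i-1}-(-1)^{x_{i+1}}\theta(q). \tag{3}$$

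The second term is absent for $i=1$, and the third is absent for $i=n$. Together they vary by at most $2(K-1)w_{i-1}+2<a_i$. Hence $q=x_i$ is the unique maximizer. □

### 3.2 Number of rounds

A *step* of an enabled level $i$ replaces $y_i$ by $y_i+s_i$. By Lemma 1, a round performs one step at every enabled level and changes no other entry of $y$.

A step of level $i$ lowers $d_i$ by one. If $i\ge2$, it also raises $d_{i-1}$ from 0 to $K-1$. Therefore the quantity

$$P(y)=\sum_{i=1}^n d_i\,(K-1)^{i-1} \tag{4}$$

drops by one at each step of level 1 and is unchanged by all other steps.

An *ascent* is a sequence of strictly improving changes, each to a single entry of $x$ or $y$.

**THEOREM 1.** *Let $K\ge3$ and $n\ge1$. The five-state backup (2) has exactly one person-by-person optimal pair, and the following hold.*

*(a) From any start with $y_n=0$, alternating maximization takes at least $(K-1)^n$ productive rounds. In particular,*
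$$(K-1)^n\le T_2(n,K)\le K^n.$$

*(b) If the initial $y$ is uniformly random, the probability of converging within $r\ge1$ rounds is at most $2r/(K-1)^n$.*

*(c) Every ascent from a pair $(y,y)$ with $y_n=0$ to the optimal pair has length at least $2(K-1)^n$.*

*(d) The optimal pair can be found by bucket elimination in $O(nK^3)$ arithmetic operations.*

PROOF. By Lemma 1, a pair is person-by-person optimal exactly when $x=y$ and no level is enabled. This means $d=0$, which determines $y$. Since best responses are unique, the iteration stops only at this pair, and every round that changes $y$ is productive.

(a) A round lowers $P$ by at most one, so at least $P(y)$ productive rounds are needed. If $y_n=0$, then $d_n=K-1$ and $P(y)\ge(K-1)^n$.

(b) The $d_i$ are independent and uniform on $Q$. Let $i\le n$ be the largest index with $(K-1)^{i-1}\le r$. The event $P(y)\le r$ forces $d_j=0$ for all $j>i$, and $d_i\le r/(K-1)^{i-1}$. Its probability is therefore at most

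$$K^{-(n-i+1)}\cdot\frac{2r}{(K-1)^{i-1}}\le\frac{2r}{(K-1)^n}.$$

(c) Call level $i$ *open* if $x_i\ne y_i$. We show by induction that every open level is enabled and has $x_i=y_i+s_i$.

Assume this holds. By Lemma 1(a), an improving change of $x$ opens an enabled level in the stated way. By Lemma 1(b), an improving change of $y_i$ requires level $i$ to be open. We claim that the new value $q$ must be $x_i$.

A value with $|q-x_i|\ge2$ loses at least $3a_i$ in the first term of (3), so it is not improving. It remains to exclude $q=y_i+2s_i$. This choice leaves the first two terms of (3) unchanged, so it gains nothing if $i=n$. If $i<n$, level $i+1$ is not enabled, and so $x_{i+1}=y_{i+1}$. The gain is then

$$-s_i\big(\theta(y_i+2s_i)-\theta(y_i)\big)\le0,$$

because $\theta$ is nondecreasing. This proves the claim.

The change is thus a step of level $i$, and it closes that level. Any other open level $k$ has $|k-i|\ge2$, so it stays enabled with the same direction. This completes the induction.

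The ascent must contain $P(y)\ge(K-1)^n$ steps of level 1, and each is preceded by its own change of $x_1$.

(d) Eliminate the variables in the order $x_1,y_1,x_2,y_2,\dots$. When $x_i$ is eliminated, its neighbors are among $y_i,y_{i+1}$. When $y_i$ is eliminated, its neighbors are among $x_{i+1},y_{i+1}$. Each elimination therefore costs $O(K^3)$ operations [3]. □

If $K>n$, then $(1-1/K)^n>1/e$, so the two bounds in (a) differ by less than a factor of $e$. If $K>2n$, then $2(K-1)^n>K^n$, so the iteration computes more best responses than exhaustive search does.

By Lemma 1(b), part (b) also applies when agent 1's rule is drawn at random and agent 2 responds first. By the union bound, it extends to random restarts whose cutoffs are fixed in advance and sum to $r$.

### 3.3 Consequences for TDPI

TDPI [10] initializes agent 1 by choosing each $x_i$ to maximize the marginalized reward $\sum_{j,q}R_{ij}(x_i,q)$, after which agent 2 responds. It also makes a second run with the roles exchanged. In both runs, we count a round as a response of agent 1 followed by a response of agent 2.

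One might hope that this initialization avoids long runs, or that long runs can be cut short at little cost. A change to a single table rules out both in the worst case.

**THEOREM 2.** *Let $K\ge4$, $n\ge1$ and $\rho>1/(K-2)$. There is a five-state backup with nonnegative rewards, solvable in $O(nK^3)$ operations, on which both runs of TDPI behave as follows. They converge to the optimum, but only after at least $(K-1)^n$ rounds. Throughout the first $(K-2)^n$ rounds, their value is less than $\rho$ times the optimum.*

PROOF. Add constants to the four tables of (2) to make them nonnegative. Call the resulting objective $F_0$, and let $W$ be the sum of the maxima of its tables $R_{ij}$. Choose a rational $\beta$ with $1\le\beta<K-2$ and $\rho\beta>1$. Define

$$H(p,q)=\begin{cases}\beta&\text{if }p=q=K-1,\\ 1&\text{otherwise, if }p=0,\ q=0,\text{ or }p-q\in\{0,1\},\\ 0&\text{in all remaining cases.}\end{cases}$$

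Our objective is $F_0(x,y)+\Lambda H(x_n,y_n)$, where $\Lambda$ is an integer satisfying

$$\Lambda(K-2-\beta)>KW\qquad\text{and}\qquad\Lambda(\rho\beta-1)>W.$$

The new term can be absorbed into the table used only at $(n,n)$. It adds no state and no edge to the constraint graph.

*Best responses.* Under $F$, agent 1 responds with $x_n\in\{y_n,y_n+1\}\cap Q$, and any such value maximizes $H(\cdot,y_n)$. Agent 2 responds with $y_n=x_n$, which maximizes $H(x_n,\cdot)$. All best responses are therefore unchanged. In particular, both runs converge to the only person-by-person optimal pair, which must be the optimum.

*Initialization.* Row 0 and column 0 of $H$ each sum to $K$. Every other row and column sums to at most $\beta+2$. The contribution of $F_0$ to a marginalized reward lies in $[0,KW]$. By the first condition on $\Lambda$, either agent's initial rule assigns 0 to observation $n$. Both runs thus begin with $y_n=0$ and need at least $(K-1)^n$ rounds.

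*Quality.* When $y_n=K-1$ we have $d_n=0$, so $P(y)\le\sum_{l=1}^{n-1}(K-1)^l$. Reaching such a rule takes at least

$$A_n=(K-1)^n-\sum_{l=1}^{n-1}(K-1)^l$$

rounds. Since $A_1=K-1$ and $A_{n+1}=(K-1)(A_n-1)$, induction gives $A_n\ge(K-2)^n+1$. Until then the value is at most $\Lambda+W<\rho\beta\Lambda$, whereas the optimum is at least $\beta\Lambda$. □

This does not conflict with the polynomial bound in [10], which concerns a single pass.

### 3.4 Comparison with earlier constructions

Geometrically growing weights and reversing sweeps go back at least to Klee and Minty [9]. Kaznatcheev, Cohen and Jeavons [7] obtained an exponentially long ascent on a path of three-valued variables. Using a weak signal from the low-order part of a counter to release a much larger change is familiar from threshold networks [6]. For Boolean variables, Kaznatcheev and Volgering [8] make all ascents from a given start exponentially long at pathwidth three. Our construction borrows the reversing sweep and the weak signal. Its advantage is that it spends no variables or values on auxiliary gadgets, which is why it nearly meets Proposition 1.

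For unrestricted potential games with $N$ players and $A$ strategies each, Durand and Gaujal [4] give a worst case of $NA^{N-1}$ moves. This corresponds to $n=1$. It does not yield a lower bound with $A=K^n$, because such a game has $K^{Nn}$ free payoffs and a backup has at most $(nK)^N$.

## 4. LOWER BOUND FOR ANY NUMBER OF AGENTS

**THEOREM 3.** *For every $N\ge2$ and $\varepsilon\in(0,1)$ there is a $K_0$ such that, for all $K\ge K_0$ and $n\ge1$,*

$$\big((1-\varepsilon)K^{N-1}\big)^n\le T_N(n,K)\le K^{(N-1)n}.$$

*The lower bound holds with at most seven states and with unique best responses along the run. In particular, for fixed $N$ and $n$ we have $T_N(n,K)=(1-o(1))K^{(N-1)n}$ as $K\to\infty$.*

Theorem 1 covers $N=2$, so assume $N\ge3$. A level must now be able to wait at nearly $K^{N-1}$ points of $Q^N$, so almost every axis-parallel line contains a waiting point. It must also travel between these points in both directions without creating shortcuts. We first isolate the structure that permits this, and then show that it exists.

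### 4.1 From tracks to backups

Two points of $Q^N$ are *adjacent* if they differ in exactly one coordinate. The *prefix* of a point consists of its first $N-1$ coordinates.

Suppose $c$ and $c'$ differ exactly in coordinates $j$ and $j+1$. The *midpoint* $m(c,c')$ is obtained from $c$ by replacing coordinate $j$ with that of $c'$. We call $c'$ its *destination*. A step between $c$ and $c'$ has two distinct midpoints, $m(c,c')$ and $m(c',c)$. The step is *fast* if $j=N-1$ and *slow* otherwise.

A *track* is a sequence of distinct points $c^0,\dots,c^M$, called *stations*, with the following properties.

- **(T1)** Consecutive stations are joined by a fast or slow step. Each fast step changes the parity of the last coordinate.
- **(T2)** No two stations are adjacent. A midpoint of a step is adjacent to no stations other than the two ends of that step.
- **(T3)** Distinct midpoints of slow steps have distinct prefixes.
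- **(T4)** The last coordinate is 0 at $c^0$, is $K-1$ at $c^M$, and is neither at any other station.

**LEMMA 2.** *If there is a track with $B\ge1$ fast steps, then for every $n$ some backup with at most seven states has a run of at least $B^n$ productive rounds, with unique best responses along the run.*

PROOF. By (T2), no midpoint is a station, and each midpoint belongs to just one step.

We define two functions on prefixes. At the prefix of $c^r$, let $\mathrm{pos}=r$ and $\mathrm{par}=(-1)^{c^r_N}$. At the prefix of a midpoint, use the values of its destination. Elsewhere, let both be zero.

This definition is consistent. Stations have distinct prefixes, and a fast midpoint has the same prefix as its destination. A slow midpoint shares its prefix with no station, by (T2), and hence with no fast midpoint. It shares its prefix with no other slow midpoint, by (T3).

Let $w_0=0$ and $w_i=2Mw_{i-1}+4$. Define a penalty $C_i$ on $Q^N$ that equals

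- $0$ at stations,
- $w_i+1$ at fast midpoints, when $i\ge2$,
- $w_i-1$ at all other midpoints,
- a large constant $D$ at all remaining points.

Write $X_i=(\delta_1(i),\dots,\delta_{N-1}(i))$ and $y_i=\delta_N(i)$, with $y_{n+1}=0$. Level $i$ is the point $(X_i,y_i)$. The objective is

$$\Phi=\sum_{i=1}^n\Big[-C_i(X_i,y_i)+w_i(-1)^{y_{i+1}}\mathrm{pos}(X_i)\Big]-\sum_{i=2}^n\mathrm{par}(X_i)\,\theta(y_{i-1}).$$

We take $D$ larger than $w_n+1$ plus the sum of the ranges of all the terms other than penalties.

This objective has the form (1), using joint observations $(i,\dots,i,i')$ with $|i-i'|\le1$. It needs six tables. Three are the negated indicators of fast midpoints, slow midpoints and remaining points. The others are $(-1)^y\mathrm{pos}(X)$, $\mathrm{pos}(X)$ and $-\mathrm{par}(X)\theta(y)$.

Start every level at $c^0$. We analyze a round that begins with every level at a station. Let $s_i=(-1)^{y_{i+1}}$ be the direction of level $i$ along the track. Call the level *finished* if, at the start of the round, it is at the end of the track in that direction. By (T4), this is equivalent to $s_i\theta(y_i)=1$. Call a step of level $i$ *enabled* if it goes in direction $s_i$ and, in addition, it is slow, or $i=1$, or level $i-1$ is finished.

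*The turn of agent $j<N$.* The rule $y$ has not yet changed. At level $i$, the agent chooses a point on a line parallel to axis $j$. Suppose this line contains a station $c=c^r$. Points with penalty $D$ are worse than $c$. By (T2), the only other candidates have the form $m(c',c)$ or $m(c,c')$, where $c'=c^{r+h}$ and $h=\pm1$.

A point $m(c',c)$ has the same pos and par as $c$ and a positive penalty, so it is worse than $c$. The gain of $m(c,c')$ over $c$ is

$$\begin{cases}-(w_i-1)+w_is_ih&\text{if the step is slow or }i=1,\\ -(w_i+1)+w_is_ih+2s_{i-1}\theta(y_{i-1})&\text{otherwise.}\end{cases}$$

This equals 1 if the step is enabled and is negative otherwise.

The unique best response is therefore the midpoint of the enabled step out of $c$, if there is one on the line, and otherwise $c$ itself. In either case the line of agent $j+1$ contains a station, namely $c'$ or $c$. Since agent 1's line contains a station, the supposition holds at every turn.

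*The turn of agent $N$.* Its line contains a station, and every other point on the line has penalty at least $w_i-1$. The other terms involving $y_i$ vary by at most $2Mw_{i-1}+2<w_i-1$. The station is thus the unique best response, and the round ends with every level at a station.

*Counting rounds.* In a round, each level takes only enabled steps, at most one of them fast. Slow steps do not change $y$. The lowest unfinished level always advances, so the iteration stops only when every level is finished.

Let $d_i$ be the number of fast steps ahead of level $i$ in direction $s_i$, and put $P=\sum_i d_iB^{i-1}$. A fast step of level $i\ge2$ occurs only when level $i-1$ is finished, and hence stationary. It lowers $d_i$ by one and raises $d_{i-1}$ from 0 to $B$, leaving $P$ unchanged. So $P$ drops by at most one per round. Initially $P\ge B^n$, and finally $P=0$. □

### 4.2 Existence of long tracks

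We take the stations from a parity-check code. Deleting a small random fraction of the codewords makes room for the midpoints.

**LEMMA 3.** *Fix $N\ge3$ and $\eta\in(0,1/3)$. For all sufficiently large $K$, there is a track with at least $(1-3\eta)K^{N-1}$ fast steps.*

PROOF. Call $c\in Q^N$ a *codeword* if $\sum_jc_j\equiv0\pmod K$. Arithmetic on points is modulo $K$, and parity refers to the integer last coordinate in $Q$. Every axis-parallel line contains exactly one codeword. Delete each codeword independently with probability $\eta$.

Let $\mathbf e_j$ denote the unit vectors, and consider codewords $c$ and $c'=c+h(\mathbf e_j-\mathbf e_{j+1})$ with $h\not\equiv0$. Apart from $c$ and $c'$, the codewords adjacent to their two midpoints are

$$c+h(\mathbf e_j-\mathbf e_l)\quad\text{and}\quad c+h(\mathbf e_l-\mathbf e_{j+1}),\qquad l\notin\{j,j+1\}.$$

Call these $2N-4$ distinct codewords the *blockers* of the pair. The pair is *clear* if all its blockers are deleted. This has probability $\pi=\eta^{2N-4}$, which does not depend on $K$.

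A *fiber* is the set of $K$ codewords with given first $N-2$ coordinates. Any two of its members are joined by a fast step. Index the $L=K^{N-2}$ fibers by the partial sums $u_j=c_1+\dots+c_j \bmod K$ for $j\le N-2$. List them as $\Gamma_1,\dots,\Gamma_L$ in reflected Gray code order, so that consecutive fibers differ by $\pm1$ in a single $u_j$. Two codewords in consecutive fibers with the same last coordinate are then joined by a slow step with $h=\pm1$.

*Links between fibers.* Let $Z$ be the set of multiples of 4 in $\{1,\dots,K-2\}$. A *link* is a clear pair of undeleted codewords in consecutive fibers with the same last coordinate $z\in Z$.

For two given consecutive fibers, each $z\in Z$ yields a link with probability $(1-\eta)^2\pi$. This event depends only on codewords whose last coordinate is $z-1$, $z$ or $z+1$. The events for different $z$ are therefore independent. By a union bound, with probability $1-o(1)$ every two consecutive fibers have at least two links.

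*Paths inside fibers.* Call a codeword *usable* if it is undeleted and its last coordinate is neither 0 nor $K-1$. Put

$$k=\lfloor(1-2\eta)K/2\rfloor,\qquad t=\lceil\sqrt K\rceil.$$

By Chernoff's bound, with probability $1-o(1)$ every fiber has at least $k$ usable codewords of each parity.

Fix a fiber. The blockers of its pairs lie outside it. A blocker adjacent to $m(c,c')$ has last two coordinates $(c'_{N-1},c_N)$, and within the fiber these determine $c'$ and $c$. Different pairs in the fiber thus have disjoint sets of blockers. Conditional on the deletions inside the fiber, its pairs are clear independently with probability $\pi$.

Condition on deletions that leave at least $k$ usable codewords of each parity, and fix distinct codewords $\alpha,\omega$ in the fiber. Starting at $\alpha$, repeatedly move along a clear pair to an unvisited usable codeword of the opposite parity, avoiding $\omega$. Stop after $2(k-t)$ or $2(k-t)+1$ moves, whichever ends at the parity of $\omega$. Then join the endpoint to $\omega$ by two clear pairs, through one more unvisited usable codeword of the opposite parity.

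At each stage there are at least $t-2$ candidates, and the pairs to be examined have not been examined before. A stage therefore fails with probability at most $(1-\pi^2)^{t-2}$. There are at most $K$ stages and at most $K^N$ choices of the fiber, $\alpha$ and $\omega$. So with probability $1-o(1)$ all these paths exist. Each has at least $2(k-t)$ steps, alternates in parity, and has usable interior points.

*Assembly.* Let $c^0$ be the codeword of $\Gamma_1$ with last coordinate 0, and let $c^*$ be the codeword of $\Gamma_L$ with last coordinate $K-1$. Both are undeleted with probability $(1-\eta)^2$. For large $K$, some outcome therefore has all the properties above.

Choose one link between each two consecutive fibers, each with a last coordinate different from that of the preceding link. Connect $c^0$, the links and $c^*$ by paths inside the fibers. Properties (T1) and (T4) hold by construction. Property (T2) holds because all stations are undeleted codewords and all blockers of their steps are deleted.

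For (T3), a slow midpoint has coordinate sum $\pm1$ modulo $K$ and last coordinate in $Z$. Two distinct slow midpoints with the same prefix would have last coordinates differing by 2 or $K-2$. This is impossible, since differences within $Z$ are multiples of 4 and at most $K-6$.

The number of fast steps is at least $2(k-t)L$, which is at least $(1-3\eta)K^{N-1}$ for large $K$. □

Theorem 3 follows from Proposition 1, Lemma 2, and Lemma 3 with $\eta=\varepsilon/3$.

## 5. CONCLUSION

For fixed numbers of agents and observations, we have determined the worst-case number of rounds of alternating maximization as $\mathsf{MaxTree}$ grows, including the leading constant. It is asymptotically the number of candidates in an exhaustive search. For two agents this happens on backups that an exact constraint method solves in $O(nK^3)$ operations. Neither the TDPI initialization nor early stopping removes the difficulty.

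These are worst-case results and do not predict behavior on standard benchmarks. Our observation probabilities span an exponential range. High precision is unavoidable, because two-agent tables $R_{ij}$ with integer entries in $[0,U]$ allow at most $n^2U$ productive rounds. For fixed $K$ and growing $n$, the two-agent growth rate lies between $K-1$ and $K$, and we have not determined it. For $K=2$ we do not improve on [6].
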